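# Long-Memory Value Iteration: Krylov Acceleration of the Nonlinear Bellman Equation without Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration needs a number of iterations proportional to the horizon $H=1/(1-\gamma)$. Krylov methods such as GMRES are often much faster, but their guarantees concern a fixed policy and require reversibility or information on the spectrum. We show that value iteration with $O(\log H)$ preset momentum terms solves the nonlinear Bellman equation, from any starting point, in $O(H^{1-\theta}\log (H/\epsilon))$ iterations with $\theta>0$. The only assumption is that the controlled process forgets a short head start. It holds for uniformly elliptic controlled diffusions and zero-sum games on a grid, in any dimension and with arbitrarily rough coefficients. For these problems we also prove that the exponent must depend on the ellipticity class: for every $\eta>0$ there is a class on which every Krylov method needs order $H^{1-\eta}$ iterations to evaluate a single policy.

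**Keywords:** Dynamic programming; Acceleration; GMRES; Stochastic games; Hamilton–Jacobi–Bellman equations.

## 1. Introduction

Discounted stochastic control problems become hard to solve as the discount factor $\gamma$ approaches one. Value iteration (VI) needs order $H=1/(1-\gamma)$ applications of the Bellman operator per digit of accuracy. For a diffusion discretized with mesh size $h$, this number is of order $h^{-2}$.

Gargiani et al. (2022) evaluate policies inexactly with GMRES and observe that it is far less sensitive to $\gamma$ than VI. Their convergence theory is local, and the disc in which they locate the spectrum only yields the factor $\gamma$ of VI. Gargiani et al. (2024) improve this asymptotic factor to the modulus of a subdominant eigenvalue, but for discretized diffusions that modulus is again $1-O(1/H)$. Two questions remain. What makes a Krylov method faster than VI when there is neither symmetry nor a spectral gap? And can the advantage be kept globally, while the policy changes?

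Some assumption is needed, since on general Markov decision processes (MDPs) methods that combine Bellman residuals linearly cannot improve the order $H$ (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). Goyal and Grand-Clément obtain $\sqrt H$ for the evaluation of a reversible policy, while their safeguarded method for control has the guarantee of VI. Akian et al. (2022) accelerate nonsymmetric affine problems whose spectrum lies in prescribed regions. Deflation (Lee et al., 2025) extends to control with rank one, and the quasi-Newton method of Zhou et al. (2026) is proved faster than VI locally. Diffusions that satisfy the Cordes condition can be compared with the Laplacian (Smears and Süli, 2014), but in dimension three and higher this condition restricts the anisotropy.

We introduce *long-memory value iteration* (LM-VI), which adds to VI a few momentum terms with geometrically spaced memories (Section 3). It uses no policy evaluation, line search or safeguard. In Subsection 3.1 we prove that it converges globally in $O(H^{1-\theta}\log(H/\epsilon))$ iterations whenever the process forgets a head start (Theorem 5). To our knowledge this is the first global bound of this kind for a momentum method on nonreversible control problems or games. Subsection 3.2 deduces a zero–two criterion under which GMRES beats VI. In Section 4 we verify the assumption for uniformly elliptic problems (Theorem 7). We also show that no fixed exponent below one, and in particular not $1/2$, holds for all of them (Theorem 8). Section 2 fixes the setting.

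Several ingredients have precedents. Lucas et al. (2019) combine momenta with different memories. For linear problems, the link between a corner of the spectrum and a fractional convergence exponent belongs to the theory of semi-iterative methods (Eiermann et al., 1985; Nevanlinna, 1993; see also Yarotsky, 2025). Spectral arguments do not apply to the nonlinear iteration. Our proof instead adapts the perturbation method of Caffarelli (1989), comparing LM-VI with VI at each time scale.

## 2. Problem Setting & Background

Let $\mathcal S$ be a set of $n$ states, let $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. We write $\|\cdot\|$ for the infinity-norm and the induced matrix norm. We treat MDPs and zero-sum games together through the operator

$$
(TV)(s)=\min_{a}\max_{a'}\Big\{g(s,a,a')+\gamma\sum_{s'}p_{ss'}(a,a')V(s')\Big\},
$$

with finite action sets. An MDP is the case in which $a'$ takes one value. Transition probabilities may sum to less than one, which models termination.

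### 2.1 Dynamic Programming

The operator $T$ is a $\gamma$-contraction with fixed point $V^*$, and VI is the iteration $V_{k+1}=TV_k$. The Bellman residual $r(V)=V-TV$ satisfies $\|V-V^*\|\le H\|r(V)\|$.

Let $\mathcal P$ be the set of matrices whose row $s$ is a convex combination of the transition rows available at $s$. Let $\mathcal Q_u$ be the set of products of $u$ matrices from $\gamma\mathcal P$, with $\mathcal Q_0=\{I\}$. Every $Q\in\mathcal Q_u$ has $\|Q\|\le\gamma^u$.

**Lemma 1.** *For all $V,W$ there is $M\in\mathcal Q_1$ with $TV-TW=M(V-W)$.*

**Proof.** The number $(TV-TW)(s)$ lies between the minimum and the maximum, over $(a,a')$, of $\gamma\sum_{s'}p_{ss'}(a,a')(V-W)(s')$. It is therefore a convex combination of the two. ∎

Our analysis uses $T$ only through Lemma 1.

### 2.2 GMRES

Evaluating a policy $\pi$ means solving $J^\pi V=g^\pi$, where $J^\pi=I-\gamma P^\pi$. Let $\Phi_0=g^\pi-J^\pi V_0$ and

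$$
\mathcal K_i=\operatorname{span}\{\Phi_0,J^\pi\Phi_0,\dots,(J^\pi)^{i-1}\Phi_0\}.
$$

A *Krylov method* produces iterates $V_i\in V_0+\mathcal K_i$. GMRES (Saad and Schultz, 1986) selects the one whose residual has the least Euclidean norm. Inexact policy iteration stops it when

$$
\|g^\pi-J^\pi V_i\|\le\alpha\|\Phi_0\| \tag{1}
$$

for a forcing term $\alpha\in(0,1)$.

## 3. Long-Memory Value Iteration

Row $s$ of a matrix $Q\in\mathcal Q_U$ is the discounted law of the state after $U$ steps from $s$, under a time-varying strategy. In $Q'Q$ the process first takes some extra steps. We require that such a head start fades.

**Assumption A.** There are $C_0\ge2$ and $\beta\in(0,1]$ such that, for all integers $u,U\ge1$,

$$
\|Q'Q-Q\|\le C_0\,(u/U)^\beta\qquad\text{for all } Q'\in\mathcal Q_u,\ Q\in\mathcal Q_U. \tag{2}
$$

Inequality (2) is automatic for $u\ge U$. It does not ask that the initial state be forgotten, so it allows arbitrarily slow mixing. It does rule out a long deterministic path, where the position reveals the elapsed time.

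> **Algorithm 1: Long-Memory Value Iteration**
>
> 1. **Initialization:** choose $V_0\in\mathbb R^n$ and an integer $K\ge2$.
> 2. Set $\varepsilon=K^{-4}$, $j_0=\lceil\log_2K\rceil$, $\tau_j=K^j$ and $\mu_j=(1-\varepsilon)^{\max\{j-j_0,0\}}$.
> 3. Let $L$ be the least $j$ with $\tau_j/\mu_j\ge H$.
> 4. For $0\le j<L$, set $b_j=\mu_j-\mu_{j+1}$ and $m_0^j=0$.
> 5. **For** $k=0,1,2,\dots$
>    - $V_{k+1}=TV_k+\sum_{j<L}b_j\,m_k^j$
>    - $m_{k+1}^j=m_k^j+(V_{k+1}-V_k-m_k^j)/\tau_j$ for each $j<L$.

An iteration costs one application of $T$ and $O(nL)$ further operations, where $L\le\lceil\log_KH\rceil$.

The vector $m^j$ averages roughly the last $\tau_j$ increments. Over $\tau_j$ iterations, the momenta with shorter memory follow the current increment and enlarge the step by the factor $1/\mu_j$. Those with longer memory contribute an almost constant term, which acts as a change of the stage cost. So $\tau_j$ iterations should resemble $\tau_j/\mu_j$ steps of VI. We now prove that the errors in this picture do not accumulate across scales.

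### 3.1 Theoretical Analysis

Throughout this subsection Assumption A holds and $K\ge(48C_0)^{2/\beta}$.

We first measure how much smoothing a vector has undergone. For real $u\ge1$ define

$$
|w|_u=\inf\Big\{\sum_i\min\{1,(u/U_i)^\beta\}\,\|f_i\|\;:\;w=\sum_iQ_if_i,\ \ Q_i\in\mathcal Q_{U_i}\Big\}.
$$

The sums are finite, and a term with $U_i=0$ has weight one. This is a seminorm, and it is nondecreasing in $u$.

**Lemma 2.** *For every $w$ and all real $1\le u\le U$:*

1. *$|w|_u\le\|w\|$, with equality if $u\ge H$;*
2. *$\|Qw-w\|\le C_0|w|_u$ if $Q\in\mathcal Q_t$ and $t\le u$;*
3. *$|Qw|_u\le(u/U)^\beta|w|_U$ if $Q\in\mathcal Q_t$ and $t\ge U$.*

**Proof.** The decomposition $w=Iw$ gives the inequality in part 1. If $u\ge H$, then $\|Q_i\|\le e^{-U_i/H}\le\min\{1,(u/U_i)^\beta\}$, which gives equality.

For part 2, apply $\|(Q-I)Q_i\|\le\min\{2,C_0(u/U_i)^\beta\}$ to each term.

For part 3, note that $QQ_i\in\mathcal Q_{t+U_i}$ and $(u/(t+U_i))^\beta\le(u/U)^\beta\min\{1,(U/U_i)^\beta\}$. ∎

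For the analysis we reset $\mu_{L+1}=\mu_L$ and put

$$
\sigma=\beta/2,\qquad u_j=\tau_j/\mu_j,\qquad\lambda=1/(2\tau_{L+1}).
$$

Sums over momenta always run over levels below $L$. We have $0\le b_j\le\varepsilon\mu_j$, $K^\sigma\ge48C_0\ge96$ and $\sigma j_0>6$. Consequently

$$
\mu_{j+1}\tau_{j+1}^\sigma\ge2\mu_j\tau_j^\sigma,
\qquad\text{and}\qquad
\varepsilon\mu_j\tau_j^\sigma\ge\varepsilon K^{\sigma j_0}\ge2C_0\ \text{ whenever }\mu_j<1. \tag{3}
$$

Let $v_k=V_{k+1}-V_k$. For $k<0$ set $V_k=V_0$ and $v_k=m_k^j=0$. Then, for every integer $k$,

$$
v_k=-r(V_k)+\sum_jb_jm_k^j+f_k, \tag{4}
$$

where $f_k=r(V_0)$ for $k<0$ and $f_k=0$ otherwise.

Fix a final index $\bar k\ge0$. We call the iterates *$N$-regular* if, for all $k\le\bar k$ and $0\le j\le L$,

$$
|v_k|_{u_j}\le N\tau_j^\sigma e^{-\lambda k}
\qquad\text{and}\qquad
\max_{k-\tau_j\le l\le k}\|v_k-v_l\|\le N\tau_j^\sigma e^{-\lambda k}. \tag{5}
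$$

These conditions are trivial for $k<0$, so they hold for some finite $N$. By Lemma 2(1) and $u_L\ge H$, the first one extends to $j=L+1$.

**Lemma 3.** *If the iterates are $N$-regular, then $\|v_k-m_k^j\|\le2N\tau_j^\sigma e^{-\lambda k}$ for $k\le\bar k$ and $j<L$.*

**Proof.** We have $m_k^j=\mathbb E[v_{k-G}]$, where $G\ge1$ is geometric with mean $\tau_j$. Split the lag $G$ into pieces of length $\tau_j$, the last possibly shorter, and number them $i=0,1,\dots$. Piece $i$ is present with probability $\mathbb P(G>i\tau_j)\le e^{-i}$. By (5) it contributes at most $N\tau_j^\sigma e^{-\lambda(k-i\tau_j)}$. Since $\lambda\tau_j\le1/4$ and $\sum_{i\ge0}e^{-3i/4}<2$, the claim follows. ∎

The next lemma is the central estimate.

**Lemma 4.** *If the iterates are $N$-regular, then they are $N'$-regular with*

$$
N'=\frac N2+\frac{51K^2}{\mu_L}\|r(V_0)\|.
$$

**Proof.** Fix $0\le k\le\bar k$ and $0\le j\le L$. We work one scale above $j$, and write

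$$
\tau=\tau_{j+1},\quad\mu=\mu_{j+1},\quad U=\tau/\mu,\quad k_0=k-2\tau,
$$

$$
\Omega=3Ne^{-\lambda k},\qquad F=3\|r(V_0)\|e^{-\lambda k},\qquad E=11\varepsilon\Omega\tau^\sigma+F/\mu.
$$

Because $2\lambda\tau\le1$, every $l\in[k_0,k]$ satisfies $Ne^{-\lambda l}\le\Omega$ and $\|f_l\|\le F$.

*Step 1: freezing the slow momenta.* Let $c=\sum_{i>j}b_im_{k_0}^i$. Since $\sum_{i\le j}b_i=1-\mu$, equation (4) becomes

$$
\mu v_l=-r(V_l)+c+e_l\qquad(k_0\le l\le k), \tag{6}
$$

where

$$
e_l=\sum_{i\le j}b_i(m_l^i-v_l)+\sum_{i>j}b_i(m_l^i-m_{k_0}^i)+f_l.
$$

By Lemma 3 and (3), the first sum has norm at most

$$
2\varepsilon\Omega\sum_{i\le j}\mu_i\tau_i^\sigma\le2\varepsilon\mu\Omega\tau^\sigma.
$$

By Lemma 3 again, $m^i$ moves by at most $2\Omega\tau_i^{\sigma-1}$ per iteration in this window. The second sum therefore has norm at most

$$
4\varepsilon\mu\Omega\tau\sum_{i>j}\tau_i^{\sigma-1}\le8\varepsilon\mu\Omega\tau^\sigma.
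$$

Hence

$$
\|e_l\|\le10\varepsilon\mu\Omega\tau^\sigma+F. \tag{7}
$$

*Step 2: rescaling time.* Let $V(x)$ be the piecewise linear interpolation of the iterates. Put $q=\lceil2U\rceil$, and for $0\le t\le q$ define

$$
x_t=k+1-\mu(q-t),\qquad Y_t=V(x_t).
$$

All the points $x_t$ lie in $[k_0,k+1]$. For $t<q$ let $y_t=(Y_{t+1}-Y_t)/\mu$ and $l=\lfloor x_t\rfloor$. By (6),

$$
Y_{t+1}-TY_t-c=\mu(y_t-v_l)+\big(r(Y_t)-r(V_l)\big)+e_l.
$$

If $\mu=1$, the first two terms vanish. Otherwise $y_t$ is either $v_l$ or a convex combination of $v_l$ and $v_{l+1}$, with $l+1\le k$. Condition (5) at level zero then gives $\|y_t-v_l\|\le\Omega$. Lemmas 1 and 2(2) give

$$
\|r(Y_t)-r(V_l)\|\le C_0|v_l|_1\le C_0\Omega.
$$

By (3), the two terms together have norm at most $2C_0\Omega\le\varepsilon\mu\Omega\tau^\sigma$. In both cases, (7) yields

$$
\|Y_{t+1}-TY_t-c\|\le\mu E. \tag{8}
$$

*Step 3: comparison with VI.* Define $W_0=Y_0$ and $W_{t+1}=TW_t+c$. Since $T$ is nonexpansive, (8) gives

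$$
\|Y_t-W_t\|\le q\mu E\le3\tau E.
$$

Let $W(x)$ be piecewise linear with $W(x_t)=W_t$. On $[x_t,x_{t+1}]$, the function $V(x)$ equals its chord if $\mu=1$. Otherwise it is within $\Omega$ of its chord, and $\Omega\le E$ by (3). Thus

$$
\|V(x)-W(x)\|\le4\tau E\qquad(x_0\le x\le k+1). \tag{9}
$$

Let $w_t=(W_{t+1}-W_t)/\mu$ be the slopes of $W$. The vector $c$ cancels in these differences, so Lemma 1 gives $w_{t+1}=M_tw_t$ with $M_t\in\mathcal Q_1$. Moreover $\|w_0-y_0\|\le E$ by (8), and so $|w_0|_U\le\Omega\tau^\sigma+E$.

Set $u=3\tau_j/\mu=3U/K$. Then $u_j\le u\le U$ and $q-u\ge U$. For integers $t,t'\in[q-u,q)$, parts 3 and 2 of Lemma 2 give

$$
|w_t|_u\le Z,\qquad\|w_t-w_{t'}\|\le C_0Z, \tag{10}
$$

where

$$
Z=(3/K)^\beta(\Omega\tau^\sigma+E)\le3K^{-\sigma}\Omega\tau_j^\sigma+3K^{-2\sigma}E.
$$

*Step 4: returning to the increments.* We average one scale below $j$. Let $\Delta=\tau_{j-1}$ if $j\ge1$, and $\Delta=1$ if $j=0$. For $k-\tau_j\le l\le k$, let $\bar v_l$ and $\bar w_l$ be the mean slopes of $V$ and $W$ on $[l+1-\Delta,l+1]$. Then

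$$
\|v_l-\bar v_l\|\le K^{-\sigma}\Omega\tau_j^\sigma,\qquad
\|\bar v_l-\bar w_l\|\le8\tau E/\Delta\le8K^2E. \tag{11}
$$

The first bound is (5) at level $j-1$; for $j=0$ its left side is zero. The second follows from (9).

The averaging interval lies in $[k+1-2\tau_j,k+1]$, and $\lceil2\tau_j/\mu\rceil\le u$. Each $\bar w_l$ is therefore a convex combination of the slopes covered by (10). Combining (10) and (11), both $|v_k|_{u_j}$ and $\|v_k-v_l\|$ are at most

$$
\begin{aligned}
C_0Z+2K^{-\sigma}\Omega\tau_j^\sigma+16K^2E
&\le4C_0K^{-\sigma}\Omega\tau_j^\sigma+17K^2E\\
&=\big(4C_0K^{-\sigma}+187K^{\sigma-2}\big)\Omega\tau_j^\sigma+17K^2F/\mu.
\end{aligned}
$$

Each term in the last parentheses is at most $1/12$, because $K^\sigma\ge48C_0$, $\sigma\le1/2$ and $K\ge96^2$. Substituting $\Omega$ and $F$, and using $\mu\ge\mu_L$, bounds the expression by $N'\tau_j^\sigma e^{-\lambda k}$. ∎

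**Theorem 5 (global acceleration).** *Let Assumption A hold, and let $K\ge(48C_0)^{2/\beta}$ be an integer. Define $\theta\in(0,1)$ by*

$$
K^{1/(1-\theta)}=\frac K{1-K^{-4}}.
$$

*Then, for all stage costs, every $V_0$ and every $k\ge0$, the iterates of LM-VI satisfy*

$$
\|r(V_k)\|\le K^4\sqrt H\,\exp\Big(-\frac k{4K^2H^{1-\theta}}\Big)\,\|r(V_0)\|. \tag{12}
$$

*In particular, for $\epsilon\in(0,1/2)$ we have $\|V_k-V^*\|\le\epsilon\|r(V_0)\|$ after $O(H^{1-\theta}\log(H/\epsilon))$ iterations. The implied constant depends only on $K$.*

**Proof.** Apply Lemma 4 to the least $N$ for which (5) holds. Minimality gives $N\le N'$, so

$$
N\le102K^2\|r(V_0)\|/\mu_L.
$$

This bound does not depend on $\bar k$.

For $k\ge0$, equation (4) reads $-r(V_k)=\mu_Lv_k+\sum_{j<L}b_j(v_k-m_k^j)$. Using $\|v_k\|=|v_k|_{u_L}$, Lemma 3 and (3), we obtain

$$
\|r(V_k)\|\le2\mu_LN\tau_L^\sigma e^{-\lambda k}\le204K^2\tau_L^\sigma e^{-\lambda k}\|r(V_0)\|.
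$$

It remains to bound $\tau_L$. By the choice of $L$ and $(1-\varepsilon)^{j_0}\ge1/2$,

$$
H>u_{L-1}\ge\tfrac12\big(K/(1-\varepsilon)\big)^{L-1}=\tfrac12\,\tau_{L-1}^{1/(1-\theta)}.
$$

Hence $\tau_L\le2KH^{1-\theta}$. It follows that $\lambda\ge1/(4K^2H^{1-\theta})$ and $204K^2\tau_L^\sigma\le K^4\sqrt H$. ∎

The bound involves neither the number of states nor the number of actions. It uses no convexity of $T$, which is why games are included. Any larger $K$ is also admissible, so only conservative estimates of $C_0$ and $\beta$ are needed.

### 3.2 A Zero–Two Criterion for GMRES

For a fixed policy, LM-VI is a Krylov method, so GMRES inherits its bound. In this case the hypothesis can be weakened.

Let $S_t=\exp(-tJ^\pi)$. We always have $\|S_t-S_{2t}\|\le2$. Values near two mean that, from some initial state, one observation of the state distinguishes time $t$ from time $2t$. As in the zero–two law of Ornstein and Sucheston (1970), a fixed gap below two improves itself. The self-improvement used below is due to Beurling (1970) and Kato (1970).

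**Corollary 6.** *Suppose that Assumption A holds, or that $\sup_{t>0}\|S_t-S_{2t}\|\le2-\delta$ for some $\delta>0$. Then GMRES meets (1) within $CH^{1-\theta}\log(2nH/\alpha)$ iterations. Here $C$ and $\theta>0$ depend only on $(C_0,\beta)$ in the first case and only on $\delta$ in the second.*

**Proof.** In the first case, apply Theorem 5 to $T^\pi V=g^\pi+\gamma P^\pi V$. The Euclidean residual of GMRES is no larger than that of LM-VI, and changing norms costs a factor $\sqrt n$.

In the second case, write $J=J^\pi$. The identity $(I+S_t)(2I-S_t)=2I+S_t-S_{2t}$ gives $\|(I+S_t)^{-1}\|\le3/\delta$. For real $\xi\ne0$, take the least $t>0$ with $e^{-\mathrm i\xi t}=-1$. Then

$$
(J+\mathrm i\xi I)\int_0^te^{-\mathrm i\xi x}S_x\,dx=I+S_t,
\qquad\text{so}\qquad
\|(J+\mathrm i\xi I)^{-1}\|\le\frac{10}{\delta|\xi|}.
$$

Let $M=(I+\gamma P^\pi)/2$ and $z=e^{\mathrm i\vartheta}$, so that

$$
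2(zI-M)=J+2\mathrm i\sin\vartheta\,I-2(1-\cos\vartheta)I.
$$

For $|\vartheta|\le\delta/10$, a Neumann series gives $|z-1|\,\|(zI-M)^{-1}\|\le C_\delta$. On the rest of the unit circle such a bound follows from $\|(zI-M)^{-1}\|\le(|z-\frac12|-\frac12)^{-1}$. By the maximum principle it holds for all $|z|\ge1$.

This is Ritt's resolvent condition. It implies $\|(M-I)M^U\|\le C'/U$ for all $U\ge1$, with $C'$ depending only on $C_\delta$ (Lyubich, 1999; Nagy and Zemánek, 1999). By telescoping, the operator $V\mapsto(V+T^\pi V)/2$ satisfies Assumption A with $\beta=1$. It has horizon $2H$ and the same Krylov spaces as $T^\pi$, so the first case applies. ∎

## 4. Uniformly Elliptic Problems

Let $\mathcal S$ be a $d$-dimensional discrete torus, or a box in $\mathbb Z^d$ with termination on exit. Fix $\kappa>0$, $B\ge0$ and a finite symmetric stencil $\mathcal E\subset\mathbb Z^d$ that contains $0$ and the unit vectors.

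Call a probability distribution $\bar p$ on $\mathcal E$ *balanced* if $\bar p(e)=\bar p(-e)$ and it gives mass at least $\kappa$ to $0$ and to each unit vector. The problem is *uniformly elliptic* if, at every state and for every pair of actions, the law $p$ of the increment satisfies

$$
|p(e)-\bar p(e)|\le B\,\bar p(e)/\sqrt H\qquad\text{for all }e \tag{13}
$$

for some balanced $\bar p$. Both laws may depend arbitrarily on the state and the actions. The condition is preserved under convex combinations, so it holds for all rows of matrices in $\mathcal P$.

This class contains the standard explicit schemes (Kushner and Dupuis, 2001) for discounted Hamilton–Jacobi–Bellman and Isaacs equations with uniformly elliptic diffusion and bounded drift. For small mesh size $h$, one takes central differences and a time step that is a small multiple of $h^2$, so that $H\asymp h^{-2}$. A stencil depending only on the dimension and the ellipticity ratio exists by Motzkin and Wasow (1953).

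### 4.1 Acceleration

We use the discrete form of the Hölder estimate of Krylov and Safonov (1981). It is due to Kuo and Trudinger (1998), and we need the following special case.

**Hölder estimate.** *There are $C$ and $\beta_0>0$, depending only on $d,\mathcal E,\kappa$, with the following property. Suppose that $|w_t(s)|\le1$ and*

$$
w_{t+1}(s)=\sum_e\bar p_{t,s}(e)\,w_t(s+e)
$$

*for $|s-s_0|_\infty\le R$ and $t_0-R^2\le t<t_0$, where every $\bar p_{t,s}$ is balanced. Then*

$$
|w_{t_0}(s_0)-w_{t_0-u}(s_0)|\le C(u/R^2)^{\beta_0}\qquad(1\le u\le R^2).
$$

**Theorem 7 (elliptic problems).** *Every uniformly elliptic MDP or game satisfies Assumption A, with constants depending only on $d,\mathcal E,\kappa,B$. Hence LM-VI solves it in $O(H^{1-\theta}\log(H/\epsilon))$ iterations, with $\theta>0$ depending only on these quantities.*

**Proof.** Let $u\le U$, and let $X'$ and $X$ be products of $u$ and $U$ matrices from $\mathcal P$. A bar indicates that each increment law is replaced by its balanced counterpart in (13). Constants $C$ depend only on $d,\mathcal E,\kappa,B$.

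*Balanced laws.* Take $\|f\|\le1$ and apply the factors of $\bar X'\bar X$ to $f$ from right to left. This produces a solution $w$ of the recursion above, with $w_U=\bar Xf$ and $w_{U+u}=\bar X'\bar Xf$. We extend $w$ periodically in the case of a torus, and by zero outside a box.

Fix $s_0$ and put $R=(uU)^{1/4}$. On a torus, or when the cube of radius $R$ around $s_0$ lies in the box, the Hölder estimate gives

$$
|w_{U+u}(s_0)-w_U(s_0)|\le C(u/U)^{\beta_0/2}.
$$

Otherwise $s_0$ is within $R$ of a coordinate hyperplane that does not meet the box. Continue the walk outside the box with any balanced law. Its signed distance to that hyperplane is a martingale with bounded increments and conditional variance at least $2\kappa$. Stop this martingale when it leaves $(0,\sqrt U)$.

Optional stopping, applied to the martingale and its square, bounds the probability of an upper exit by $CR/\sqrt U$ and the expected exit time by $CR\sqrt U$. The walk thus stays in the box for $U$ steps with probability at most $CR/\sqrt U=C(u/U)^{1/4}$. This bounds both $|w_U(s_0)|$ and $|w_{U+u}(s_0)|$.

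With $\beta=\min\{\beta_0/2,1/4\}$ we conclude that

$$
\|(\bar X'-I)\bar X\|\le C(u/U)^\beta. \tag{14}
$$

*Drift.* By (13), the relative entropy of $p$ with respect to $\bar p$ is at most $B^2/H$. By the chain rule and Pinsker's inequality, a product of $t$ matrices differs from its balanced counterpart by at most $B\sqrt{2t/H}$.

Write $X=X_1\cdots X_q$, where $X_i$ has $2^{i-1}u$ factors, except that the last block may be shorter. Then $2^q\le4U/u$, and

$$
X=\bar X+\sum_{i=1}^q\bar X_1\cdots\bar X_{i-1}(X_i-\bar X_i)X_{i+1}\cdots X_q.
$$

Apply (14) to $\bar X$ and to each nonempty balanced prefix. Since $\beta\le1/4$,

$$
\begin{aligned}
\|(X'-I)X\|&\le C\sqrt{u/H}+C(u/U)^\beta+C\sum_{i=1}^q2^{-i\beta}\sqrt{2^iu/H}\\
&\le C(u/U)^\beta\big(1+\sqrt{U/H}\big).
\end{aligned}
$$

*Discounting.* Finally, $1-\gamma^u\le u/H\le(u/U)^\beta U/H$. Therefore

$$
\|(\gamma^uX'-I)\gamma^UX\|\le C(u/U)^\beta\,e^{-U/H}\big(1+\sqrt{U/H}+U/H\big)\le C(u/U)^\beta,
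$$

which is (2). ∎

In terms of the mesh size, LM-VI needs $h^{-2+2\theta}$ sweeps up to logarithms, in place of the $h^{-2}$ of explicit time marching. Each sweep uses only the original stencil. By Corollary 6, a bound of the same form holds for each inner loop of inexact policy iteration with unrestarted GMRES.

### 4.2 Lower Bound

For symmetric elliptic problems, Krylov methods need about $\sqrt H$ iterations. One might expect the same here, with the ellipticity affecting only the constant. This is false already for one policy in two dimensions.

**Theorem 8 (no universal exponent).** *For every $\eta\in(0,1/2)$ there are $\mathcal E\subset\mathbb Z^2$ and $\kappa,c>0$ with the following property. For all large $H$ there is a uniformly elliptic one-action problem on a torus, with $B=0$, on which every Krylov method started at $V_0=0$ needs at least $cH^{1-\eta}$ iterations to meet (1) with $\alpha=1/2$.*

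**Proof.** Put $\nu=1/(1-\eta)\in(1,2)$ and $\phi=\pi(1-\nu/2)\in(0,\pi/2)$.

*Step 1: eigenvalues along a ray.* We construct balanced walks on $\mathbb Z^2$ that have bounded eigenfunctions with eigenvalues of argument $-\phi$. Let $\omega=30\tan\phi$ and

$$
\rho(x)=\omega^2-\omega\sqrt{\omega^2+x^2},\qquad
\psi(x,y)=\exp\big(\mathrm iy+(1-\mathrm i\omega)\rho(x)\big).
$$

Then $|\psi|\le1=\psi(0,0)$, $|\rho'|\le\omega$ and $-1\le\rho''\le0$.

For a direction $e$ put $z_e=\partial_e^2\psi/\psi$. We have $z_{(0,1)}=-1$. With $\xi=m-\omega\rho'$,

$$
z_{(1,m)}=\rho''+(\rho')^2-\xi^2+\mathrm i\,(-\omega\rho''+2\rho'\xi).
$$

At each $x$ choose an integer $m$ such that $1\le|\xi|\le2$ and $\rho'\xi\ge0$. Then $|m|\le\omega^2+2$, and $z=z_{(1,m)}$ is bounded uniformly in $x$. Moreover

$$
\operatorname{Re}z\ge-5,\qquad\operatorname{Im}z\ge\omega/3.
$$

The second inequality holds because $-\rho''\ge2^{-3/2}$ for $|x|\le\omega$, and $|\rho'|\ge\omega/\sqrt2$ otherwise.

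Consider the equation $c_1z+c_2z_{(0,1)}=-e^{-\mathrm i\phi}$ in real unknowns. Its solution is

$$
c_1=\frac{\sin\phi}{\operatorname{Im}z},\qquad
c_2=\cos\phi+c_1\operatorname{Re}z\ge\tfrac12\cos\phi.
$$

Both coefficients are bounded above and away from zero. This real $2\times2$ system also has a uniformly bounded inverse.

The derivatives of $\log\psi$ of orders one to four are bounded. Hence the difference quotients

$$
z_e^h=\frac{\psi(\cdot+he)+\psi(\cdot-he)-2\psi}{h^2\psi}
$$

converge uniformly to $z_e$ as $h\to0$, for each of the finitely many directions in use. So there are $c_0,C_1,h_0>0$ such that, for $h\le h_0$, the equation

$$
c_0z_{(1,0)}^h+c_1z_{(1,m)}^h+c_2z_{(0,1)}^h=-e^{-\mathrm i\phi}
$$

has a solution $c_1,c_2\in[c_0,C_1]$ at every point.

At $s\in\mathbb Z^2$, evaluate these coefficients at $hs$. Give each of the steps $\pm(1,0)$, $\pm(1,m)$ and $\pm(0,1)$ its coefficient divided by $12C_1$, adding probabilities when steps coincide. Put the remaining mass, which is at least $1/2$, on $0$.

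The resulting walk $P$ is balanced, with $\mathcal E$ and $\kappa$ independent of $h$. The function $\psi_h(s)=\psi(hs)$ satisfies

$$
(I-P)\psi_h=t\,e^{-\mathrm i\phi}\psi_h,\qquad t=h^2/(12C_1).
$$

In this way we obtain every $t$ in an interval $(0,t_0]$, and we may assume $t_0\le1$.

*Step 2: a finite problem.* Choose a finite set $\mathcal R\subset(0,t_0]$ so dense that

$$
\max_{[0,t_0]}|f|\le1.1\max_{\mathcal R}|f|
$$

for all complex polynomials $f$ of degree at most $H$. Markov's inequality for polynomials provides such a set.

For each $t\in\mathcal R$, cut out a square around the origin containing all points reachable in $\lceil H\rceil$ steps. Place two copies of it on a large torus, with costs $\operatorname{Re}\psi_h$ and $\operatorname{Im}\psi_h$. Keep all the squares disjoint. Elsewhere use any balanced law and zero cost. Then $\|g\|=1$.

Let $J$ be the policy evaluation matrix of this problem. After $i\le H$ iterations, a Krylov method has residual $\chi(J)g$, where $\chi$ is a real polynomial of degree at most $i$ with $\chi(0)=1$. At the centers of the two squares belonging to $t$, this residual equals the real and imaginary parts of $\chi(1-\gamma+\gamma te^{-\mathrm i\phi})$. If its norm is at most $1/2$, then

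$$
\big|\chi(1-\gamma+\gamma te^{\pm\mathrm i\phi})\big|\le1.1/\sqrt2<4/5\qquad(0\le t\le t_0). \tag{15}
$$

*Step 3: the degree bound.* We use the classical Bernstein–Walsh argument. With principal branches, the function

$$
\Psi(\zeta)=-\frac{t_0}4\,\zeta\,(1-1/\zeta)^\nu(1+1/\zeta)^{2-\nu}
$$

is analytic for $|\zeta|>1$, is continuous up to the unit circle, and has a simple pole at infinity.

On the circle $|\Psi|\le t_0$. At $\zeta=e^{\mathrm i\vartheta}$ with $0<\vartheta<\pi$, its argument is

$$
\vartheta-\pi+\nu(\pi-\vartheta)/2-(2-\nu)\vartheta/2=-\phi.
$$

On the lower half of the circle the argument is $\phi$. So (15) and the maximum principle give

$$
|\chi(1-\gamma+\gamma\Psi(\zeta))|\le\tfrac45|\zeta|^i\qquad(|\zeta|\ge1).
$$

For $0\le x\le1$ we have $-\Psi(1+x)\ge t_0x^\nu/8$. If $H\ge16/t_0$, there is therefore a positive $x\le(16/(t_0H))^{1/\nu}$ with $1-\gamma+\gamma\Psi(1+x)=0$. At this point

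$$
1=\chi(0)\le\tfrac45\exp(i\,x),
$$

and hence $i\ge\log(5/4)\,(t_0H/16)^{1-\eta}$. ∎

The theorem covers GMRES with or without restarts, Anderson acceleration and all momentum methods with scalar coefficients. It does not cover preconditioned methods. Together, Theorems 7 and 8 show that the optimal exponent of $H$ for such methods is below one in each ellipticity class, even for games, and that its supremum over the classes is one.

## 5. Conclusions & Future Work

Krylov acceleration extends from policy evaluation to the nonlinear Bellman equation whenever the controlled process forgets a head start. Preset momenta achieve it globally, for MDPs and for games. For uniformly elliptic problems this lowers the $h^{-2}$ iteration count of explicit schemes by a power of $h$, and that power necessarily depends on the ellipticity class.

The result is asymptotic. The value of $\theta$ given by our proof is very small, and we make no claim about practical performance. Finding the best exponent for a given class remains open. Assumption A also excludes decisions with a lasting effect, such as optimal stopping, and it would be useful to know whether LM-VI accelerates those problems too.
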